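# Exact optimal cost and sharp turnpike property for the one-dimensional pressure-less Euler equation with constant alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control problem of Herty and Zhou for the pressure-less Euler alignment system. We work in one space dimension and minimize over measure solutions with inelastic collisions, a class that contains the regular solutions. For a constant nonnegative kernel we solve the problem explicitly, for every horizon and all data with finite second moments. The optimal cost is a weighted time integral of the energy of the uncontrolled sticky flow, plus a term for the mean velocity. We obtain the best rate and the best constant in the turnpike estimate for the velocity variance, and an exact criterion for the existence of a shock-free optimal solution. Optimal controls create delta shocks for some data that the linear feedback keeps smooth forever. For general bounded symmetric kernels we determine the optimal cost up to a factor that depends only on the kernel bound and the control weight.

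**Keywords:** Exponential turnpike property, cheap control, pressure-less Euler equation, sticky particles, optimal control

**AMS subject classification:** 93C20, 49L20, 35L67

## 1 Introduction

This paper examines how far the cheap control and turnpike estimates for hydrodynamic alignment models can be improved. We consider a pressure-less gas on the line which is steered towards a prescribed velocity at quadratic cost. Unlike Cucker–Smale particles, fluid elements cannot pass through each other. They collide and lose energy, and the controller is not charged for this loss. Our goal is to compute exactly how much it can gain.

Exponential turnpike estimates are well understood for smooth finite-dimensional problems [14]. For first-order particle systems and their mean-field limits, turnpike properties were derived from a cheap control inequality in [9, 10]. Herty and Zhou [11] extended this method to second-order and hydrodynamic models. More recent results concern smooth mean-field problems under second-order conditions at the steady state [2] and small regular flows in gas networks [8]. These works do not treat optimal solutions with shocks. Without control, pressure-less flow beyond shocks has a detailed theory [3, 4, 6, 13], which includes alignment forces [7, 12]. Sticky collisions also appear in the minimizers of a different action functional in [1].

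The problem posed in [11] reads, in one dimension,

$$
\mathcal V=\inf_{f}\int_0^T\!\!\int_{\mathbb R}\rho|u-\bar v|^2+\lambda\rho|f|^2\,dx\,dt, \tag{1.1}
$$

$$
\rho_t+(\rho u)_x=0,\qquad (\rho u)_t+(\rho u^2)_x=\rho\int\Psi(x,x')\big(u(x')-u(x)\big)\rho(x')\,dx'+\rho f. \tag{1.2}
$$

Here $\lambda>0$, the total mass is one, and $\Psi$ is a symmetric Borel function with $|\Psi|\le C_\Psi$. Let $E(t)=\int\rho|u-\bar v|^2dx$. For nonnegative kernels, and assuming that a regular optimal solution exists, Lemma 3.4 and Theorem 4.1 of [11] give

$$
\mathcal V\le\sqrt\lambda\,E(0),\qquad E(t)\le Ce^{-\alpha t}E(0). \tag{1.3}
$$

The rate produced by that proof is at most $1/(2e\sqrt\lambda)$.

In the present work we minimize over solutions with inelastic collisions, and we solve the problem when $\Psi\equiv\kappa\ge0$. Let $\mathcal E_{\rm free}(\tau)$ be the velocity variance at time $\tau$ of the sticky flow with the same data and no forces. If the mean velocity equals $\bar v$, we prove

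$$
\mathcal V=\int_0^{\tau_T}\iota(\tau)\,\mathcal E_{\rm free}(\tau)\,d\tau. \tag{1.4}
$$

The weight $\iota$ and the cutoff $\tau_T$ are explicit and independent of the data. We are not aware of an earlier explicit solution of a control problem for this system beyond shock formation.

The consequences are easiest to state for $\kappa=0$. Let $q\approx0.160$ solve $\log(1/q)=\frac12(1+q)(3+q)$.

- Every optimal solution satisfies $E(t)\le C_*e^{-2t/\sqrt\lambda}E(0)$ with $C_*=16/(1+q)^4\approx8.84$. Among estimates uniform in $T$, both constants are sharp.
- For smooth data supported on an interval, a regular solution is optimal for every $T$ if and only if $\sqrt\lambda\,u_0'\ge-1/(1+q)\approx-0.862$ there. The feedback of [11] stays smooth under the weaker condition $\sqrt\lambda\,u_0'\ge-1$.
- No optimal solution has a collision strictly between the times $\sqrt\lambda\log(1/q)\approx1.83\sqrt\lambda$ and $T$.

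Our approach is to decompose the velocity according to the time at which the free flow would dissipate it. For finitely many particles these are the classical Jacobi coordinates of the collision tree. A control can change this tree, and this is the main difficulty. We show that every smooth subsolution of the Hamilton–Jacobi equation for two particles nevertheless gives a subsolution for the gas. This yields a lower bound, which a superposition of optimal two-particle motions attains. We rely on the projection formula of Natile and Savaré [13], and on two standard devices: verification by smooth subsolutions, as in [15], and Danskin's perturbation argument [5].

The remaining sections are arranged as follows. Section 2 introduces the admissible solutions and the decomposition. Section 3 treats two particles, the lower bound and the optimal control. The main result is Theorem 4.1, and Theorem 4.2 covers nonconstant kernels. Section 5 compares the optimal control with the feedback in two examples.

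## 2 Control problem with collisions

In Section 2.1 we specify the class over which (1.1) is minimized. In Section 2.2 we recall the free flow and associate a spectral measure with it.

### 2.1 Admissible solutions

Let $H=L^2(0,1)$, and let $K\subset H$ be the cone of nondecreasing functions. A measure $\rho\in P_2(\mathbb R)$ is represented by its quantile function $X\in K$. The maximal open intervals on which $X$ is constant are called *clusters*, and they correspond to the atoms of $\rho$.

Let $H_X=\{\varphi\circ X:\varphi\in L^2(\rho)\}$ be the space of functions that are constant on each cluster. The orthogonal projection $P_X$ onto $H_X$ averages over the clusters. We set

$$
K^\circ=\{\xi:\langle\xi,Z\rangle\le0\text{ for all }Z\in K\},\qquad N_X=\{\xi\in K^\circ:\langle\xi,X\rangle=0\}.
$$

The metric projection $\Pi$ onto $K$ is characterized by $\Pi B\in K$ and $B-\Pi B\in N_{\Pi B}$. The function $\frac12\|\Pi B\|^2$ is of class $C^1$ with gradient $\Pi B$. For $X,Z\in K$ we have

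$$
N_X=K^\circ\cap H_X^\perp,\qquad P_XZ\in K,\qquad P_XZ-Z\in K^\circ. \tag{2.1}
$$

The first relation holds because $X\pm\varepsilon\varphi(X)\in K$ for Lipschitz $\varphi$ and small $\varepsilon$, and such $\varphi(X)$ are dense in $H_X$. The second is clear. The third is Chebyshev's integral inequality on each cluster.

The alignment force is $-L_XV$, where

$$
L_XV(m)=\int_0^1\Psi(X(m),X(m'))\,(V(m)-V(m'))\,dm'.
$$

Given $\rho_0\in P_2(\mathbb R)$ and $u_0\in L^2(\rho_0)$, let $X_0$ be the quantile function of $\rho_0$ and $V_0=u_0\circ X_0$.

**Definition 2.1.** A pair $X\in H^1(0,T;H)$, $F\in L^2(0,T;H)$ with $X(t)\in K$ and $X(0)=X_0$ is *admissible* if, with $V=\dot X$,

$$
F(t)\in H_{X(t)},\qquad Y(t):=V_0+\int_0^t(F-L_XV)\,dr\ \in\ V(t)+N_{X(t)} \tag{2.2}
$$

for almost every $t$. It is *shock-free* if $Y=V$. Its cost is $J=\int_0^T\|V-\bar v\|^2+\lambda\|F\|^2dt$, and $\mathcal V$ is the infimum of $J$ over all admissible pairs.

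This is the differential inclusion of [3] with a control added. For translation-invariant kernels and $F=0$ it is the evolution studied in [7], which gives the entropy solutions of [12].

Wherever $X$ is differentiable in time, both $V$ and $-V$ are nondecreasing on each cluster, so $V\in H_X$. We may therefore write $V=u\circ X$ and $F=f\circ X$. By (2.1), $\int\varphi u\,d\rho=\langle\varphi(X),Y\rangle$ for a test function $\varphi$. The time derivative of this quantity is $\langle\varphi'(X)V,V\rangle+\langle\varphi(X),\dot Y\rangle$. Hence $(\rho,u,f)$ solves (1.2) in distributions.

We call a distributional solution *regular* if $\rho$ and $u$ are continuous, $\rho$ has compact support, and the cost is finite. This includes the $H^1$ solutions of [11]. Every regular solution is admissible and shock-free. Indeed, $M(t,x)=\int_{-\infty}^x\rho$ is $C^1$ and $M_t+uM_x=0$. Testing the two equations in (1.2) with $x\varphi(M)$ and $\varphi(M)$, for $\varphi\in C_c^1(0,1)$, gives $\dot X=V$ and $\dot V=F-L_XV$.

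If $\Psi$ depends only on $x-x'$, the mean velocity $U=\langle V,1\rangle$ decouples. It satisfies $\dot U=\langle F,1\rangle$, the mean-free parts of $(X,F)$ form an admissible pair, and the two costs add. The unique optimal mean velocity and its cost are

$$
U(t)-\bar v=(U_0-\bar v)\frac{\cosh((T-t)/\sqrt\lambda)}{\cosh(T/\sqrt\lambda)},\qquad \sqrt\lambda\tanh(T/\sqrt\lambda)\,|U_0-\bar v|^2. \tag{2.3}
$$

It then suffices to study *centered* solutions, for which $\bar v=0$ and $X,V,F$ have mean zero. For these, $\Psi\equiv\kappa$ gives $\dot Y=F-\kappa V$.

### 2.2 The free flow and its collision spectrum

We use the following result.

**Theorem 2.2** ([13, Theorem 2.6]). *Let $X\in K$ and $V\in H_X$. The sticky flow without forces is $Z(\tau)=\Pi(X+\tau V)$. It is Lipschitz continuous with right derivative $P_{Z(\tau)}V$, and the spaces $H_{Z(\tau)}$ are nonincreasing in $\tau\ge0$.*

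Write $P_\tau=P_{Z(\tau)}$. This family is strongly right-continuous, since $\varphi(Z(\sigma))\to\varphi(Z(\tau))$ as $\sigma\downarrow\tau$ for Lipschitz $\varphi$. Thus there is a projection-valued measure $\mathsf E$ on $(0,\infty]$ with $\mathsf E((\tau,\infty])=P_\tau$. For a bounded Borel function $\chi$ we use the notation $\chi(\Theta)=\int\chi\,d\mathsf E$.

The *collision spectrum* of $(X,V)$ is the measure $\nu=\langle\mathsf E(\cdot)V,V\rangle$. It satisfies

$$
\nu((\tau,\infty])=\|P_\tau V\|^2,\qquad \|\chi(\Theta)V\|^2=\int\chi^2d\nu. \tag{2.4}
$$

In other words, $\nu$ records when the free flow loses its energy. For centered data, $\nu((\tau,\infty])=\mathcal E_{\rm free}(\tau)$. Integrating $Z'=P_\tau V$ and using $P_\tau Z(\tau)=Z(\tau)$, we obtain

$$
Z(\tau)=X+\min(\tau,\Theta)V,\qquad \mathbf 1_{\{\Theta\le\tau\}}X=-\Theta\mathbf 1_{\{\Theta\le\tau\}}V. \tag{2.5}
$$

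**Lemma 2.3.** *Let $\chi\ge0$ be bounded and left-continuous on $(0,\infty]$.*

1. *If $\chi$ is nondecreasing, then $\chi(\Theta)X\in K$.*
2. *If $\chi$ is nonincreasing with bounded support, then $\chi(\Theta)V\in K^\circ$.*
3. *We have $X+\tau V\in K$ if and only if $\nu((0,\tau))=0$.*

*Proof.* In the first case $\chi(\Theta)X=\chi(0+)X+\int P_\sigma X\,d\chi(\sigma)$, and $P_\sigma X\in K$ by (2.1).

In the second case $\chi$ is a positive mixture of the functions $\mathbf 1_{(0,\sigma]}$. By (2.5),

$$
\sigma\mathbf 1_{\{\Theta\le\sigma\}}V=\big(X+\sigma V-Z(\sigma)\big)+\big(P_\sigma X-X\big),
$$

and both terms lie in $K^\circ$.

The third statement follows from $X+\tau V-Z(\tau)=(\tau-\Theta)_+V$. ∎

## 3 Two-particle problem and exact cheap control property

Throughout this section $\Psi\equiv\kappa\ge0$ and all solutions are centered. We first solve the problem for two particles. We then show that its value, integrated against $\nu$, is a lower bound for the gas and that this bound is attained.

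### 3.1 Two particles

Consider two particles at distance $\tau$ whose closing speed $y$ is initially one. After they meet, their relative motion costs nothing. We include a continuous weight $a>0$, extended as a constant beyond $T$, and define

$$
\mathcal C_a(t,\tau)=\min\left\{\int_t^s ay^2+\lambda(\dot y+\kappa y)^2dr:\ y(t)=1,\ \text{ and }\ s=T\ \text{ or }\int_t^sy\,dr\ge\tau\right\}. \tag{3.1}
$$

The minimum is over $s\in[t,T]$ and $y\in H^1(t,s)$. We put $\mathcal C_a=0$ for $t\ge T$, and we abbreviate $\mathcal C(\tau)=\mathcal C_1(0,\tau)$.

Competitors of bounded cost, extended by constants, are bounded in $H^1(0,T)$, and the constraints are closed under uniform convergence. Hence the minimum is attained and $\mathcal C_a$ is lower semicontinuous. Clearly $\mathcal C_a$ is nondecreasing in $\tau$. The choice $y\equiv1$ gives

$$
0\le\mathcal C_a(t,\tau)\le(\max a+\lambda\kappa^2)\min(\tau,T)\qquad\text{for }\tau\ge0.
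$$

A competitor with $\int y\ge\tau>0$ costs at least $\tau^2\min a/T$. Thus $\mathcal C_a$ is independent of $\tau$ for large $\tau$, uniformly in $t$.

For $a\equiv1$ the solution is explicit. Define $\omega>0$, $b\ge0$ and $q\in(0,1)$ by

$$
\omega=\sqrt{\kappa^2+1/\lambda},\qquad \sinh b=\kappa\sqrt\lambda,\qquad \log\frac1q=2b+\sinh2b+\frac{(1+q)(3+q)}2, \tag{3.2}
$$

and set

$$
t_\infty=\frac{\log(1/q)-2b}{\omega},\qquad \tau_\infty=\frac{1+q}{\omega},\qquad C_*=\left(\frac{1+e^{-2b}}{1+q}\right)^4. \tag{3.3}
$$

The minimizer with $s=T$ and its cost are

$$
\hat y(t)=\frac{\cosh(\omega(T-t)+b)}{\cosh(\omega T+b)},\qquad p(T)=\lambda\omega\big(\tanh(\omega T+b)-\tanh b\big).
$$

The candidates that collide at time $s$, and the distances they cover, are

$$
y_s(t)=\frac{\cosh^2(\omega(s-t)/2+b)}{\cosh^2(\omega s/2+b)}\quad(0\le t\le s),\qquad \theta(s)=\int_0^sy_s\,dt.
$$

**Lemma 3.1** (Two particles). *The function $\theta$ is an increasing bijection from $[0,t_\infty]$ onto $[0,\tau_\infty]$. Let $s(\tau)$ be its inverse and let $\iota(\tau)=y_{s(\tau)}(s(\tau))$ be the impact speed. There is a unique $\tau_T\in(0,\tau_\infty)$ with $\int_0^{\tau_T}\iota=p(T)$. With $t_T=s(\tau_T)$, the following hold.*

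1. *The numbers $\tau_T$ and $t_T$ increase to $\tau_\infty$ and $t_\infty$ as $T\to\infty$. Moreover $t_T<T$ and $\int_0^T\hat y<\tau_T$.*
2. *The only minimizer for $\mathcal C(\tau)$ is $y_{s(\tau)}$ if $0<\tau<\tau_T$, and $\hat y$ if $\tau>\tau_T$. At $\tau=\tau_T$ the minimizers are exactly these two. The value is $\mathcal C(\tau)=\int_0^{\min(\tau,\tau_T)}\iota$.*
3. *The function $\iota$ is decreasing, and $y_s(t)\ge y_{s'}(t)\ge\hat y(t)$ for $t\le s\le s'\le t_T$.*
4. *Every minimizer satisfies $y(t)^2\le C_*e^{-2\omega t}$, and $e^{2\omega s}y_s(s)^2\to C_*$ as $s\to t_\infty$.*

The proof is a calculation, given in Appendix A. From now on, minimizers are extended by zero after the collision.

### 3.2 Lower bound

Integrals against the collision spectrum can be written as differentiable functions of $(X,Y)$. This is what allows us to handle controls that change the order of the collisions.

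Call $\phi$ a *test weight* if it is smooth on $[0,T]\times[0,\infty)$, vanishes for small $\tau$, and is independent of $\tau$ for large $\tau$, both uniformly in $t$. We write $w=2\phi-\tau\phi_\tau$.

**Lemma 3.2.** *For a test weight $\phi$, the function*

$$
W(t,X,Y)=\frac12\int_0^\infty\phi_{\tau\tau\tau}(t,\tau)\,\|\Pi(X+\tau Y)\|^2d\tau
$$

*is of class $C^1$ on $[0,T]\times H\times H$. Let $X\in K$, $V\in H_X$ and $Y\in V+N_X$, and let $\Theta,\nu$ belong to $(X,V)$. Then*

$$
W=\int\phi\,d\nu,\qquad \partial_tW=\int\phi_t\,d\nu,\qquad \nabla_XW=-\phi_\tau(\Theta)V,\qquad \nabla_YW=w(\Theta)V.
$$

*Proof.* Differentiability follows from that of $\frac12\|\Pi\cdot\|^2$. By (2.1) and Theorem 2.2 we have $N_X\subset N_{Z(\tau)}$. Hence $X+\tau Y-Z(\tau)\in N_{Z(\tau)}$, which means $\Pi(X+\tau Y)=Z(\tau)$.

The function $g=\frac12\|Z\|^2$ satisfies $g'=\langle Z,V\rangle$ and $g''=\nu((\tau,\infty])$. Since $\phi_\tau$ has compact support in $(0,\infty)$,

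$$
W=\int\phi_\tau g''d\tau=\int\phi\,d\nu.
$$

The same computation applies to $\phi_t$. Next, using $w_{\tau\tau}=-\tau\phi_{\tau\tau\tau}$,

$$
\nabla_XW=\int\phi_{\tau\tau\tau}Z\,d\tau=-\int\phi_{\tau\tau}P_\tau V\,d\tau=-\phi_\tau(\Theta)V,
$$

$$
\nabla_YW=\int\tau\phi_{\tau\tau\tau}Z\,d\tau=\int w_\tau P_\tau V\,d\tau=w(\Theta)V.\qquad∎
$$

The function $\mathcal C$ has a corner at $\tau_T$, so an approximation is needed.

**Lemma 3.3.** *There are test weights $\phi^\varepsilon\ge0$ with $\phi^\varepsilon(T,\cdot)=0$ such that $\liminf_{\varepsilon\to0}\phi^\varepsilon(0,\tau)\ge\mathcal C_a(0,\tau)$ on $(0,\infty]$, and each $\phi=\phi^\varepsilon$ satisfies*

$$
\phi_t-\phi_\tau-\kappa w-\frac{w^2}{4\lambda}+a\ge0. \tag{3.4}
$$

*Proof.* Fix $\beta\in\mathbb R$ and $k>0$. Put $A=a+\lambda(\beta+\kappa)^2$ and $\ell=\int_0^ke^{\beta r}dr$. Following $\dot y=\beta y$ for a time $k$ and then continuing optimally gives

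$$
\mathcal C_a(t,\tau)\le\int_0^ke^{2\beta r}A(t+r)\,dr+e^{2\beta k}\,\mathcal C_a\big(t+k,e^{-\beta k}(\tau-\ell)\big). \tag{3.5}
$$

We modify $\mathcal C_a$ in three ways.

- For $0<\gamma\le1$, the function $\mathcal C_a(t,\gamma\tau)$ still satisfies (3.5), because $\mathcal C_a$ is monotone in $\tau$ and $\gamma\tau-\ell\le\gamma(\tau-\ell)$.
- A time shift by at most $\varepsilon$ changes $A$ by $o(1)$, uniformly in $t$ and $\beta$.
- Passing to $(\mathcal C_a-\varepsilon)_+$ adds at most $\varepsilon|e^{2\beta k}-1|$ to the right-hand side.

Let $\eta\in C_c^\infty(0,1)$ be a probability density, let $\varepsilon<1/2$, and set

$$
\phi(t,\tau)=\iint\Big(\mathcal C_a\big(t+\varepsilon\sigma,(1-\varepsilon r)\tau\big)-\varepsilon\Big)_+\eta(\sigma)\eta(r)\,d\sigma\,dr.
$$

By the properties of $\mathcal C_a$ listed after (3.1), this is a test weight that vanishes at $t=T$. It satisfies (3.5) up to the errors just described. Subtracting $\phi(t,\tau)$, dividing by $k$ and letting $k\to0$, we find

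$$
\phi_t-\phi_\tau+\beta w+A+o(1)+2\varepsilon|\beta|\ge0.
$$

The last two terms are at most $\varepsilon'A$, where $\varepsilon'\to0$ as $\varepsilon\to0$ and $\varepsilon'$ does not depend on $\beta$. Thus $\phi^\varepsilon=\phi/(1+\varepsilon')$ satisfies the same inequality without error terms. Minimizing over $\beta$ gives (3.4). The statement at $t=0$ follows from lower semicontinuity. ∎

**Lemma 3.4** (Lower bound). *Let $\nu$ be the collision spectrum of $(X_0,V_0)$. Every centered admissible solution satisfies*

$$
\int_0^Ta\|V\|^2+\lambda\|F\|^2dt\ge\int\mathcal C_a(0,\tau)\,d\nu(\tau).
$$

*This remains true if the initial value of $Y$ in (2.2) is any element of $V_0+N_{X_0}$.*

*Proof.* Take $\phi=\phi^\varepsilon$, and let $\Theta_t,\nu_t$ belong to $(X(t),V(t))$. The curves $X$ and $Y$ are absolutely continuous. By Lemma 3.2, (2.4) and (3.4), for almost every $t$,

$$
\begin{aligned}
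\frac d{dt}W(t,X,Y)&=\int(\phi_t-\phi_\tau)\,d\nu_t+\langle w(\Theta_t)V,F-\kappa V\rangle\\
&\ge\int\Big(\phi_t-\phi_\tau-\kappa w-\frac{w^2}{4\lambda}\Big)d\nu_t-\lambda\|F\|^2\\
&\ge-a\|V\|^2-\lambda\|F\|^2.
\end{aligned}
$$

We have $W=0$ at time $T$ and $W=\int\phi^\varepsilon(0,\cdot)\,d\nu$ at time $0$. Integration in time and Fatou's lemma give the claim. ∎

### 3.3 Optimal control

We now let each spectral component follow its optimal two-particle motion. The point to check is that these motions fit together into a solution of (2.2).

Put $y(t,\tau)=y_{s(\tau)}(t)$ for $\tau\le\tau_T$, with value zero for $t\ge s(\tau)$. Put $y(t,\tau)=\hat y(t)$ for $\tau>\tau_T$. Let $y_t$ denote the pointwise time derivative, which ignores the jump at the collision.

**Lemma 3.5** (Exact cheap control). *Let $\Theta$, $Z$ and $\nu$ belong to $(X_0,V_0)$. The formulas*

$$
V(t)=y(t,\Theta)V_0,\qquad X(t)=X_0+\int_0^tV\,dr,\qquad F(t)=(y_t+\kappa y)(t,\Theta)V_0 \tag{3.6}
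$$

*define a centered admissible solution with cost $\int\mathcal C\,d\nu$. The clusters of $X(t)$ are those of the free flow at time $\theta(\min(t,t_T))$.*

*Proof.* Constants lie in the range of $\mathsf E(\{\infty\})$, so all three functions have mean zero. The value of the cost follows from (2.4) and Lemma 3.1(2).

Fix $t\in(0,T]$ and write $\vartheta=\theta(\min(t,t_T))$ and $D=\int_0^t\hat y$. Define

$$
\zeta(\tau)=1-\frac1{\min(\tau,\tau_T)}\int_0^ty(r,\tau)\,dr.
$$

This function is left-continuous and vanishes on $(0,\vartheta]$. It is positive on $(\vartheta,\infty]$, where for $\tau>\tau_T$ we use $D<\tau_T$. On that interval the integral is nonincreasing in $\tau$ by Lemma 3.1(3). Hence $\zeta$ is nondecreasing.

Applying (2.5) separately on the ranges of $\mathsf E((0,\tau_T])$ and $\mathsf E((\tau_T,\infty])$, we obtain

$$
X(t)=\zeta(\Theta)X_0+\frac D{\tau_T}Z(\tau_T)=\int_{[\vartheta,\tau_T]}P_\sigma X_0\,d\zeta(\sigma)+\frac D{\tau_T}Z(\tau_T). \tag{3.7}
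$$

Thus $X(t)\in K$ by Lemma 2.3(1), and $X(t)\in H_{Z(\vartheta)}$.

Conversely, suppose that $X(t)$ is constant on an interval $I$. All terms in (3.7) are nondecreasing, and $\vartheta$ belongs to the support of $d\zeta$. So $P_{\sigma_n}X_0$ is constant on $I$ for some sequence $\sigma_n\to\vartheta$. Now $Z(\sigma_n)$ is a nondecreasing function of $X_0$. The conditional mean $P_{\sigma_n}X_0$ therefore takes different values on different level sets of $Z(\sigma_n)$. It follows that $Z(\sigma_n)$ is constant on $I$, and so is its limit $Z(\vartheta)$.

We have shown that $H_{X(t)}=H_{Z(\vartheta)}$. In particular $F(t)\in H_{X(t)}$. Finally,

$$
Y(t)-V(t)=\Big(1+\int_0^ty_t(r,\Theta)\,dr-y(t,\Theta)\Big)V_0=\iota(\Theta)\mathbf 1_{\{\Theta\le\vartheta\}}V_0.
$$

Since $\iota$ is decreasing, this vector lies in $K^\circ$ by Lemma 2.3(2). It is orthogonal to $H_{Z(\vartheta)}$, so it lies in $N_{X(t)}$. ∎

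## 4 Sharp exponential turnpike property

We can now state the main result. We write $\mathcal E(t)=\int|u-U|^2d\rho$ for the velocity variance, so that $E=\mathcal E+|U-\bar v|^2$. Optimality always refers to the class in Definition 2.1.

**Theorem 4.1.** *Consider (1.1)–(1.2) on the line with $\Psi\equiv\kappa\ge0$, $T>0$, $\rho_0\in P_2(\mathbb R)$ and $u_0\in L^2(\rho_0)$. Let the constants be those of (3.2), (3.3) and Lemma 3.1.*

*(1) Optimal cost: the infimum is attained, and*

$$
\mathcal V=\sqrt\lambda\tanh(T/\sqrt\lambda)\,|U_0-\bar v|^2+\int_0^{\tau_T}\iota(\tau)\,\mathcal E_{\rm free}(\tau)\,d\tau. \tag{4.1}
$$

*(2) Turnpike property: every optimal solution has the mean velocity (2.3) and satisfies*

$$
\mathcal E(t)\le C_*e^{-2\omega t}\mathcal E(0)\qquad\text{for almost every }t\in(0,T). \tag{4.2}
$$

*In an estimate uniform in $T$ and the data, the rate $2\omega$ cannot be increased, whatever the prefactor. At this rate $C_*$ cannot be decreased. Both statements hold even for smooth compactly supported data.*

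*(3) Regularity: a shock-free optimal solution exists if and only if*

$$
x\mapsto x+\tau_Tu_0(x)\quad\text{is nondecreasing outside a }\rho_0\text{-null set}. \tag{4.3}
$$

*If (4.3) fails, every optimal density contains a Dirac mass for a set of times of positive measure. If (4.3) holds, $u_0\in C^2$, and $\rho_0\in C^1_c$ has an interval as its support, then there is a regular optimal solution.*

*(4) Last collision: for every optimal solution and $t_T\le t'<t<T$, each cluster of $X(t)$ is contained in a cluster of $X(t')$. Here $t_T<t_\infty$, and $t_\infty$ depends only on $\kappa$ and $\lambda$.*

The explicit solution also gives information on other kernels.

**Theorem 4.2.** *Consider (1.1)–(1.2) on the line, with data as in Theorem 4.1.*

*(1) Bounded kernels: let $\Psi$ be symmetric with $|\Psi|\le C_\Psi$, and put $\Lambda=(1+C_\Psi\sqrt\lambda)^2$. Then*

$$
\frac{2}{5\Lambda}\,I\le\mathcal V\le\Lambda I,\qquad I=\int_0^{\min(T,\sqrt\lambda)}\big(\mathcal E_{\rm free}(\tau)+|U_0-\bar v|^2\big)d\tau.
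$$

*(2) Cucker–Smale kernels: let $\Psi(x,x')=\psi(x-x')$, where $\psi$ is even and continuous with $0\le\psi\le\psi(0)=\kappa$. Suppose that $(X_0,V_0)$ violates (4.3) for this $\kappa$. Then, for all sufficiently small $\varepsilon>0$, no shock-free solution with data $(\varepsilon X_0,\varepsilon V_0)$ is optimal.*

The scaling in (2) leaves the velocity gradient unchanged. The statement covers the kernels $C_\Psi(1+|x-x'|^2)^{-\gamma}$ used in [11]. The following subsections contain the proofs.

### 4.1 Proof of the cost formula and the turnpike estimate

By (2.3) we may assume that the problem is centered. Lemmas 3.4 and 3.5 show that the minimum equals $\int\mathcal C\,d\nu$. Lemma 3.1(2) and Fubini's theorem turn this into (4.1).

Optimal solutions need not be unique. To describe all of them we vary the weight $a$. Let $\mathcal M(\tau)$ be the set of minimizers for $\mathcal C(\tau)$.

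**Lemma 4.3.** *Suppose that a solution as in Lemma 3.4 has cost at most $\int\mathcal C\,d\nu$. Then, for every $g\in C([0,T])$,*

$$
\int_0^Tg\,\mathcal E\,dt\le\int\Big(\max_{y\in\mathcal M(\tau)}\int_0^Tgy^2dt\Big)d\nu(\tau). \tag{4.4}
$$

*Proof.* For small $\varepsilon>0$, Lemma 3.4 with $a=1-\varepsilon g$ gives

$$
\int_0^Tg\,\mathcal E\,dt\le\int\frac{\mathcal C(\tau)-\mathcal C_a(0,\tau)}{\varepsilon}\,d\nu(\tau).
$$

If $y^\varepsilon$ is a minimizer for $\mathcal C_a(0,\tau)$, the quotient is at most $\int g\,(y^\varepsilon)^2dt$. This is bounded uniformly in $\varepsilon$ and $\tau$. By the compactness noted after (3.1), every sequence $\varepsilon\to0$ has a subsequence along which $y^\varepsilon$ converges in $L^2$ to an element of $\mathcal M(\tau)$. The reverse Fatou lemma gives (4.4). ∎

Taking $g\ge0$ and using Lemma 3.1(4), we obtain (4.2).

For sharpness, let $\rho_0$ be smooth with compact support. If $u_0$ is strictly increasing on the support, then $\nu=\mathcal E(0)\delta_\infty$, and the solution (3.6) has

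$$
\mathcal E(t)=\hat y(t)^2\mathcal E(0)\ge e^{-2\omega t}\mathcal E(0).
$$

So the rate cannot be increased.

Next fix $0<s<t_\infty$, take $T$ so large that $t_T>s$, and let $V_0=-X_0/\theta(s)$. The free flow collapses to a point at time $\theta(s)$, so $\nu=\mathcal E(0)\delta_{\theta(s)}$. The solution (3.6) has $\mathcal E(t)=y_s(t)^2\mathcal E(0)$ for $t<s$. Letting $t\uparrow s$ and then $s\uparrow t_\infty$, Lemma 3.1(4) shows that $C_*$ cannot be decreased. This proves parts (1) and (2) of Theorem 4.1.

### 4.2 Proof of the regularity criterion

We begin with a lower bound for solutions without shocks.

**Lemma 4.4.** *If $\Psi\le\kappa$, every centered shock-free solution has $J\ge p(T)\|V_0\|^2$.*

*Proof.* We have $\dot V=F-L_XV$ and

$$
\langle L_XV,V\rangle=\frac12\iint\Psi(X(m),X(m'))\,|V(m)-V(m')|^2dm\,dm'\le\kappa\|V\|^2. \tag{4.5}
$$

The function $p\ge0$ solves $p'=1-2\kappa p-p^2/\lambda$ with $p(0)=0$. Therefore

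$$
\frac d{dt}\big(p(T-t)\|V\|^2\big)\ge\Big(\frac{p^2}\lambda-1\Big)\|V\|^2+2p\langle F,V\rangle\ge-\|V\|^2-\lambda\|F\|^2.
$$

Integration gives the claim. ∎

We have $\mathcal C<p(T)$ on $(0,\tau_T)$ and $\mathcal C=p(T)$ on $[\tau_T,\infty]$. Thus a shock-free solution can be optimal only if $\nu((0,\tau_T))=0$. By Lemma 2.3(3), this is (4.3). If it fails, every optimal solution has $N_{X(t)}\ne\{0\}$ for a set of times of positive measure. By (2.1), $\rho(t)$ has an atom at those times.

Conversely, assume (4.3) and put $D(t)=\int_0^t\hat y<\tau_T$. Then

$$
X(t)=X_0+D(t)V_0=\Big(1-\frac{D}{\tau_T}\Big)X_0+\frac D{\tau_T}(X_0+\tau_TV_0)
$$

lies in $K$ and has the same clusters as $X_0$. With $F=(\hat y'+\kappa\hat y)V_0$ it is admissible and shock-free, and its cost is $p(T)\|V_0\|^2=\mathcal V$. For the smooth data in the statement, the flow map has derivative at least $1-D(T)/\tau_T>0$ on the support, so the solution is regular. This proves part (3).

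### 4.3 Proof of the bound on collision times

Consider any centered optimal solution. On $(t_T,T)$ each element of $\mathcal M(\tau)$ is either zero or $\hat y$. Apply (4.4) to $\pm g$, where $g$ is supported in $(t_T,T)$ and $\int g\hat y^2=0$. This gives $\int g\,\mathcal E=0$. Hence there is a constant $A_0$ with

$$
\mathcal E=A_0\,\hat y^2\qquad\text{almost everywhere on }(t_T,T). \tag{4.6}
$$

Choose $t_1\in(t_T,T)$ at which $X$ is differentiable and both (2.2) and (4.6) hold. Let $\widetilde X$ be the solution (3.6) that starts from $(X(t_1),V(t_1))$ with horizon $T-t_1$. Since $H_{\widetilde X(t)}\subset H_{X(t_1)}$, we have $Y(t_1)-V(t_1)\in N_{\widetilde X(t)}$. Switching to $\widetilde X$ at time $t_1$ is therefore admissible.

By optimality, the cost of $X$ on $(t_1,T)$ is at most that of $\widetilde X$. So Lemma 4.3 applies on this interval. For almost every $t$ in the nonempty interval $(t_1+t_{T-t_1},T)$ it gives

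$$
\mathcal E(t)\le\nu_{t_1}\big([\tau_{T-t_1},\infty]\big)\,\frac{\hat y(t)^2}{\hat y(t_1)^2}.
$$

The total mass of $\nu_{t_1}$ is $\mathcal E(t_1)$. Comparison with (4.6) yields $\nu_{t_1}((0,\tau_{T-t_1}))=0$.

Fix $T'\in(t_T,T)$ and put $\sigma=\tau_{T-T'}$. By Lemma 2.3(3), $X+\sigma V\in K$ almost everywhere on $(t_T,T')$. For $t_T\le t'<t\le T'$ we obtain

$$
e^{t/\sigma}X(t)-e^{t'/\sigma}X(t')=\frac1\sigma\int_{t'}^te^{r/\sigma}(X+\sigma V)\,dr\in K.
$$

Thus $X(t')$ is constant on every interval on which $X(t)$ is constant. This proves part (4) and completes the proof of Theorem 4.1. ∎

### 4.4 Proof of the theorem for general kernels

The operator $L_X$ is self-adjoint, annihilates constants and preserves $H_X$. By the identity in (4.5), its norm is at most $C_\Psi$. A pair $(X,F)$ is admissible for $\Psi$ exactly when $(X,F-L_XV)$ is admissible for the zero kernel. Since $\|L_XV\|\le C_\Psi\|V-\bar v\|$, the triangle inequality shows that the two costs differ by at most the factor $\Lambda$.

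It remains to estimate (4.1) for $\kappa=0$. In this case $q<e^{-3/2}$, and (3.2) gives $t_\infty<2\sqrt\lambda$. Therefore

$$
\frac25<\frac{2}{1+\cosh 2}\le\iota\le1.
$$

Put $\ell=\min(T,\sqrt\lambda)$. Then $p(T)=\sqrt\lambda\tanh(T/\sqrt\lambda)$ lies between $\ell\tanh1$ and $\ell$. Hence

$$
\tfrac25\min(\tau,\ell)\le\mathcal C(\tau)\le\min(\tau,\ell).
$$

Integrating against $\nu+|U_0-\bar v|^2\delta_\infty$, where $\nu$ is the spectrum of the centered data, proves part (1) of Theorem 4.2.

For part (2) we may again center the problem. Let $(X,F)$ be the solution (3.6) for the constant kernel $\kappa$. Its cost $J_\kappa$ is strictly less than $p(T)\|V_0\|^2$. The trajectory $\varepsilon X$ is admissible for $\Psi$ with the control

$$
\varepsilon\big(F+L_{\varepsilon X}V-\kappa V\big).
$$

By dominated convergence, $L_{\varepsilon X}V\to\kappa V$ in $L^2(0,T;H)$. The cost is therefore $\varepsilon^2(J_\kappa+o(1))$. By Lemma 4.4, every shock-free solution costs at least $\varepsilon^2p(T)\|V_0\|^2$, which is larger for small $\varepsilon$. ∎

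## 5 Examples and comparison with the feedback control

We take $\kappa=0$, $\lambda=1$ and $\bar v=0$. Let $\rho_0$ be any smooth, compactly supported and centered density, and let $u_0(x)=-x/\tau$ on its support.

First let $\tau=1$. The feedback $f=-u$ of [11] produces $X(t)=e^{-t}X_0$. This solution is smooth for all time, and its cost tends to $E(0)$ as $T\to\infty$. The equation $\theta(s)=1$ reduces to $s=1+e^{-s}$, so $s\approx1.278$. For all large $T$, the optimal solution (3.6) collapses the whole gas to one point at this time. By (A.2), its cost is

$$
\big(1-2(1+e^s)^{-2}\big)E(0)\approx0.905\,E(0).
$$

The optimal controller brakes less than the feedback and lets a shock remove the remaining energy.

Next let $\tau\le T/2$ be small. Then $\mathcal V\le\tau E(0)$. The computation in Lemma 4.4 also applies along the characteristics of the mean-field equation. So the mean-field problem of [11] with the same monokinetic data has value at least $\tanh(T)E(0)$. The ratio of the hydrodynamic value to the mean-field value tends to zero with $\tau$.

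This example also explains why collisions have to be admitted. For a shock-free solution, Chebyshev's inequality gives

$$
0\le\langle X(2\tau),X_0\rangle=-\|X_0\|^2+\int_0^{2\tau}(2\tau-t)\langle F,X_0\rangle\,dt.
$$

By the Cauchy–Schwarz inequality, its cost is at least $\frac3{8\tau}E(0)$. If the infimum in (1.1) were taken over regular solutions only, no bound $\mathcal V\le CE(0)$ could hold for all data.

## 6 Conclusion

In one dimension and for constant kernels, the pressure-less control problem with inelastic collisions is a superposition of two-particle problems, indexed by the collision times of the free flow. This gives the exact form of the cheap control inequality, the sharp turnpike constants, and the precise range of data for which a shock-free optimal solution exists. For general bounded kernels it gives the optimal cost up to an explicit factor. We have not determined the sharp constants for nonconstant kernels, and our method uses the ordering of the line in an essential way.

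## Appendix A. Proof for two particles

*Proof of Lemma 3.1.* Measuring time in units of $1/\omega$ replaces $(\kappa,\lambda)$ by $(\kappa/\omega,\lambda\omega^2)$ and multiplies $s$, $T$, $\tau$ and the cost by $\omega$. We may thus assume $\omega=1$, $\kappa=\tanh b$ and $\lambda=\cosh^2b$. The cost becomes

$$
\lambda\Big(\int_0^s(y^2+\dot y^2)\,dt+\kappa\,y(s)^2-\kappa\Big).
$$

*Candidates.* For $s=T$ there is no integral constraint. The unique minimizer solves $\ddot y=y$ with $\dot y(T)+\kappa y(T)=0$. It is $\hat y$, with cost $p(T)$.

Consider a minimizer with $s<T$ and $\tau>0$. Then $\int_0^sy=\tau$, since otherwise one could stop earlier at a lower cost. For some multiplier $\mu$,

$$
y-\ddot y=\mu,\qquad \dot y(s)+\kappa y(s)=0.
$$

Varying $s$ gives $y(s)^2=2\lambda\mu\,y(s)$. If $y(s)=0$, the extension of $y$ by zero would be a minimizer with $s=T$ different from $\hat y$, which is impossible. Hence $\mu=y(s)/(2\lambda)$. These conditions determine $y$ up to a factor, and $y(0)=1$ gives $y=y_s$.

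*Distance and cost.* Put $R=s+2b$ and $S=s-\sinh2b$, so that $y_s(t)=\frac{1+\cosh(R-t)}{1+\cosh R}$. Let $c(s)$ be the cost of $y_s$, and let $p(\infty)=\lambda(1-\tanh b)$. Integration gives

$$
\theta(s)=\frac{S+\sinh R}{1+\cosh R},\qquad c(s)=\lambda\Big(\frac{S+\sinh R\,(2+\cosh R)}{(1+\cosh R)^2}-\tanh b\Big). \tag{A.1}
$$

Consequently

$$
c(s)-p(\infty)=\lambda\,\frac{S-\frac12(1+e^{-R})(3+e^{-R})}{(1+\cosh R)^2}, \tag{A.2}
$$

$$
\theta'(s)=\frac{2-S\tanh(R/2)}{1+\cosh R},\qquad c'(s)=y_s(s)\,\theta'(s). \tag{A.3}
$$

The numerator in (A.2) is increasing in $s$. By (3.2) it vanishes when $e^{-R}=q$, that is, at $s=t_\infty$. Hence $c\ge p(\infty)>p(T)$ on $[t_\infty,\infty)$. For $s\le t_\infty$,

$$
S\tanh(R/2)\le\tfrac12(1-e^{-R})(3+e^{-R})<2.
$$

By (A.3), $\theta$ and $c$ increase strictly from zero on $[0,t_\infty]$. Their final values are $\theta(t_\infty)=1+q$ and $c(t_\infty)=p(\infty)$, and $c(s)=\int_0^{\theta(s)}\iota$ on this interval.

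It follows that $t_T$ is the unique solution of $c(t_T)=p(T)$, and that it increases to $t_\infty$. Since $y_s$ is not the unconstrained minimizer on $[0,s]$, we have $p(t_T)<c(t_T)=p(T)$, and so $t_T<T$. Comparing the costs of the candidates now gives statement 2.

To finish statement 1, let $h(s)$ be the integral of the unconstrained minimizer for the horizon $s$. Suppose that $h(T)\ge\tau_T$. Then $h(s_0)=\tau_T$ for some $s_0\in(0,T]$. Take the unconstrained minimizer for the horizon $s_0-\varepsilon$, and add a multiple of $t$ of size $O(\varepsilon)$ to make its integral equal to $\tau_T$. The resulting cost is $p(s_0-\varepsilon)+O(\varepsilon^2)$. Since $p'>0$, this is less than $p(T)=\mathcal C(\tau_T)$ for small $\varepsilon$, a contradiction.

*Monotonicity and decay.* Statement 3 follows from

$$
y_s(s)=\frac{1+\cosh2b}{1+\cosh R},\qquad -\partial_t\log y_s=\tanh\Big(\frac{s-t}2+b\Big),\qquad -\partial_t\log\hat y=\tanh(T-t+b).
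$$

For $t\le s\le t_\infty$ we have

$$
e^ty_s(t)=\Big(\frac{1+e^{t-R}}{1+e^{-R}}\Big)^2\le\Big(\frac{1+e^{-2b}}{1+q}\Big)^2=\sqrt{C_*},
$$

with equality at $t=s=t_\infty$. Finally, (3.2) gives $q\le e^{-3/2}e^{-2b}$, so $(1+q)^2\le1+3q\le1+e^{-2b}$. Therefore $e^t\hat y(t)\le1+e^{-2b}\le\sqrt{C_*}$. This proves statement 4. ∎
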